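# Stretched-Exponential Convergence of Expected Improvement for Composite Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly expected improvement for composite functions (EI-CF) maximizes $f(x)=g(h(x))$, where $h$ is an expensive vector-valued function of $d$ variables and $g$ is known. Astudillo and Frazier (2019) proved consistency for continuous $g$, without a rate. We take $h$ to be drawn from the Matérn-type prior used by the method and show that a geometric condition on the superlevel sets of $g$ forces expected simple regret $O(\exp(-cn^{\gamma}))$, with an explicit $\gamma>0$, for every smoothness $\nu>0$. The condition allows discontinuous $g$ and covers constrained expected improvement, for which the known rate is polynomial. For $\nu>2$ and locally Lipschitz $g$, the regret is almost surely $O(\exp(-cn^{2\nu/d}))$ whenever the optimal value is not a critical value of $g$. For Morse functions and powers of norms we handle critical values too. Some condition on $g$ is necessary: for certain Lipschitz outer functions, no policy has superpolynomially small expected regret.

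## 1 Introduction

We are interested in maximizing $f=g\circ h$ from noise-free evaluations of a black box $h:\mathcal X\to\mathbb R^m$, when the outer function $g$ is known. The EI-CF method of Astudillo and Frazier (2019) places a Gaussian process (GP) prior on $h$ and samples where the expected improvement of $f$ is largest.

Their main theorem says that the best observed value converges to the maximum. It gives no rate. It requires $g$ to be continuous, which excludes constrained optimization, one of the method's motivating problems. It also concerns functions in the reproducing kernel Hilbert space (RKHS) of the prior, a set of prior probability zero.

In this paper, we analyze EI-CF under its own prior and prove that, for broad classes of outer functions, its regret decays faster than every polynomial. The method is not modified.

The main step compares two posterior probabilities for a target set $A\subset\mathbb R^m$: the probability that $h$ enters $A$ somewhere, and the largest probability that it does so at a single point. If $A$ has no thin parts, they differ by a polylogarithmic factor, apart from a small error, however the data were collected. Intuitively, a sample path is unlikely to approach $A$ in many places without entering it deeply in one of them. Applied to the superlevel sets of $g$, this shows that each evaluation removes a substantial fraction of the expected regret.

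## 2 Related Work

### 2.1 Related Methodological Literature

The closest work is Astudillo and Frazier (2019), together with its extension to function networks (Astudillo and Frazier, 2021). Both prove consistency only. Li and Scarlett (2024) obtain polynomial regret bounds for other algorithms on Matérn function networks. For constrained expected improvement with Matérn kernels, H. Wang et al. (2025) prove the rate $n^{-\nu/(2\nu+d)}$ up to logarithms, both in the RKHS and with high probability under the prior.

For classical expected improvement, consistency is due to Vazquez and Bect (2010) and Bect et al. (2019). Bull (2011) shows that the minimax rate on a Matérn RKHS ball is $n^{-\nu/d}$, and Vazquez and Petit (2026) show that expected improvement attains it. Rates like ours are therefore impossible uniformly over such a ball. J. Wang et al. (2025) give polynomial rates under the prior.

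Superpolynomial rates are known for specially designed algorithms when the objective is itself Gaussian (de Freitas et al., 2012; Calvin et al., 2017; Grill et al., 2018). As in that literature, we exploit the scarcity of near-optimal regions. Our objective, however, is non-Gaussian and possibly discontinuous.

We borrow several tools. The contraction in Theorem 1 follows the usual analysis of greedy methods (Nemhauser et al., 1978), and Lemma B.2 follows the idea of Bect et al. (2019). Lemma E.2 localizes a variance bound of Vazquez and Petit (2026), using a determinant argument in the style of DeVore et al. (2013). Comparing acquisition values at a current and a later query also appears in Liu (2026). Generic quadratic growth under linear perturbations is classical (see Drusvyatskiy et al., 2016), as is the transversality argument of Bulinskaya (see Azaïs and Wschebor, 2009).

### 2.2 Related Application Literature

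Two applications guide our assumptions. Constrained optimization (Schonlau et al., 1998; Gardner et al., 2014) has a discontinuous outer function. Calibration (Bliznyuk et al., 2008) has an outer function with a peak, which $h$ may attain on a whole manifold of inputs.

## 3 Problem Description and Standard Approach

Let $\mathcal X=[0,1]^d$ and let $g:\mathbb R^m\to[-\infty,\infty)$ be Borel. We assume that for every $a>0$ there is $C_a$ with
$$|g(y)|\le C_ae^{a|y|^2}\quad\text{whenever }g(y)>-\infty.\tag{1}$$
Write $M=\sup_{\mathcal X}f$, $f_n^*=\max_{i\le n}f(x_i)$ and $r_n=M-f_n^*$.

A policy chooses each point measurably from earlier observations and, possibly, independent randomness. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on this randomness and the first $n$ observations. The acquisition function is
$$\text{EI-CF}_n(x)=\mathbb E_n[(f(x)-f_n^*)^+].$$
The first $n_0\ge1$ points are arbitrary. Let $F=\{f_{n_0}^*>-\infty\}$, which always holds if $g$ is finite. On $F$ we require, for a fixed $\alpha\in(0,1]$,
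$$\eta_n:=\text{EI-CF}_n(x_{n+1})\ge\alpha\sup_x\text{EI-CF}_n(x),\qquad n\ge n_0.\tag{2}$$

Astudillo and Frazier (2019) prove $r_n\to0$ for each $h$ in the RKHS, when $\alpha=1$, $g$ is continuous, and the kernel has a generalized no-empty-ball property.

## 4 Our Approach

We specify the prior (Section 4.1), introduce our conditions on $g$ (Section 4.2), and state the results (Section 4.3). Proofs are in the appendices.

### 4.1 Statistical Model

Except in Proposition 3, $h$ is a centered GP with continuous paths and a fixed kernel $K$ of *Matérn type with smoothness $\nu>0$*. This means that its RKHS $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathcal X)^m$, with an equivalent norm. Independent Matérn-$\nu$ outputs with arbitrary variances and length scales qualify, as do their invertible linear mixtures. A constant mean can be absorbed into $g$.

The posterior of $h(x)$ is normal with mean $\mu_n(x)$ and covariance $K_n(x)$. We set $S_n(x)=K_n(x)^{1/2}$ and let $s_n(x)$ be its spectral norm. Our exponents are
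$$q=\binom{\lfloor\nu\rfloor+d}{d},\qquad \Gamma=2+\frac{2d}{\nu}+\frac{m(q+1)}2,\qquad\gamma=\frac1{\Gamma+3}.$$

### 4.2 Conditions on the Outer Function

Let $A_\ell=\{y:g(y)>\ell\}$, and let $B(y,t)$ denote an open Euclidean ball.

**Definition.** A set $A$ is *$\kappa$-thick at $y$* if $A\cap B(y,t)$ contains an open ball of radius $\kappa t$ for every $t\in(0,1]$. It is *$\kappa$-thick* if this holds at each of its points. A level $\ell_0$ is *regular* if, for every $R$, there is $\kappa>0$ such that $A_\ell$ is $\kappa$-thick at every point of $A_\ell\cap B(0,R)$ whenever $|\ell-\ell_0|\le\kappa$.

Thickness is the interior corkscrew condition of Jerison and Kenig (1982).

For locally Lipschitz $g$, call $y$ *noncritical* if there are a unit vector $v$ and $c>0$ such that $g(y'+tv)\ge g(y')+ct$ for all $y'$ near $y$ and $t\in[0,c]$. For $C^1$ functions this means $\nabla g(y)\ne0$. The values of $g$ at the remaining points are its *critical values*.

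Every other level $\ell_0$ is regular. Indeed, within a closed ball, finitely many neighborhoods cover $g^{-1}(\ell_0)$, and in each of them $g$ increases along a fixed cone of directions. Outside these neighborhoods, $|g-\ell_0|$ is bounded away from zero.

### 4.3 Theoretical Analysis

Our first result is the comparison described in the introduction.

**Proposition 1.** *Let $A$ be open and $\kappa$-thick. For every policy, every $n\ge0$ and every $\lambda\ge2$,*
$$\mathbb P_n\big(h(\mathcal X)\cap\bar A\ne\emptyset\big)\le C\lambda^\Gamma\sup_x\mathbb P_n(h(x)\in A)+\mathcal E,$$
*where $\mathcal E\ge0$, $\mathbb E[\mathcal E]\le Ce^{-\lambda}$, and $C$ depends only on $K$ and $\kappa$.*

It yields a finite-sample bound for EI-CF.

**Theorem 1.** *Suppose that, for some $\kappa>0$, all the sets $A_\ell$ are $\kappa$-thick. There are $C,c>0$, depending only on $K$, $g$ and $\alpha$, such that every policy satisfying (2) has*
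$$\mathbb E[r_n\mathbb I_F]\le C\exp\big(-c(n-n_0)^\gamma\big),\qquad n\ge n_0.$$

For almost sure rates, only the levels near $M$ matter. In the next two theorems, each bound holds for some random $c>0$ and all sufficiently large $n$.

**Theorem 2.** *Under (2), almost surely on the event that $F$ holds and $M$ is regular, $r_n\le\exp(-cn^\gamma)$.*

For smoother priors the exponent improves, and it no longer depends on the number of outputs.

**Theorem 3.** *Suppose that $\nu>2$, $g$ is locally Lipschitz, and (2) holds with $\alpha=1$.*

*(a) Almost surely on the event that $M$ is not a critical value of $g$,*
$$r_n\le\exp(-cn^{2\nu/d}).$$

*(b) Suppose that $g$ is Morse ($C^2$ with nonsingular Hessian at each critical point), or that $g(y)=-\|y-y_{\rm obs}\|^p$ for some norm and $p\ge1$. Then, almost surely,*
$$r_n\le\exp(-cn^{\min\{1,\,2\nu/d\}}).$$

By the Cameron–Martin theorem, Theorems 2 and 3 remain true if the black box is $h+u$ for any fixed $u\in\mathcal H$.

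Thickness cannot be replaced by Lipschitz continuity in Theorem 1.

**Proposition 2.** *If $m\min\{\nu,1\}>d$, there are a bounded Lipschitz $g$ and $C,c>0$ such that every policy has $\mathbb E[r_n]\ge cn^{-C}$ for all $n\ge1$.*

Finally, the original consistency theorem needs no assumption on empty balls.

**Proposition 3.** *Let $\mathcal X$ be any compact subset of $\mathbb R^d$, $K$ any continuous kernel, and $g$ finite and continuous. Under (1) and (2), $r_n\to0$ for every $h\in\mathcal H$. If the prior has continuous paths, then also $r_n\to0$ almost surely.*

## 5 Examples

### 5.1 Constrained and Monotone Problems

If $g$ is nondecreasing in each coordinate, $A_\ell$ contains an orthant at each of its points, so Theorem 1 applies. Examples are minima and quantiles of the outputs. Another is the function equal to $y_1$ when $y_2,\dots,y_m\ge0$ and to $-\infty$ otherwise. In that case EI-CF is constrained expected improvement, and $F$ says that the initial design contains a feasible point.

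Theorem 1 also covers convex $g$, because every point of $A_\ell$ then lies in the closure of an open half-space contained in $A_\ell$.

### 5.2 Calibration and Standard Test Problems

For $g(y)=-\|y-y_{\rm obs}\|^p$, the only critical value is $0$. When $m\min\{\nu,1\}>d$, an exact fit has probability zero by (11) below, so the bound of Theorem 2 holds almost surely. When $\nu>2$, Theorem 3(b) covers all $m$ and $d$.

Every outer function in the experiments of Astudillo and Frazier (2019) is Morse. These are negative definite quadratics, $-\sum_je^{y_j}$, and the Langermann function $-\sum_jc_je^{-y_j/\pi}\cos(\pi y_j)$. In the last case, the first two derivatives of a summand never vanish together. Theorem 3(b) thus applies to each of them when $h$ follows our model with $\nu>2$.

## 6 Conclusion and Future Work

We have strengthened the consistency of EI-CF to stretched-exponential convergence under its prior, for outer functions that may be nonsmooth or discontinuous. We do not claim that the exponents are optimal, and $\gamma$ is probably far from optimal. Our rates assume a fixed Matérn-type kernel. Estimated hyperparameters, and exact fits when $\nu\le2$, remain to be understood.

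## Appendix A. Posterior Hitting Probabilities

### A.1 Basic Definitions and Assumptions

Constants $C,c>0$ may change from line to line. Standard facts about the prior are collected in Appendix E.

Fix a nonempty open $\kappa$-thick set $A$. By taking limits of balls, $A$ is also $\kappa$-thick at each point of $\bar A$. Define
$$\delta(y)=\min\{1,\operatorname{dist}(y,A^c)-\operatorname{dist}(y,A)\},\qquad D=D(h)=\max_x\delta(h(x)).$$
The function $\delta$ is 1-Lipschitz. The path $h$ meets $\bar A$ exactly when $D\ge0$, and it meets $A$ exactly when $D>0$.

Let $t_0=\kappa/3$ and let $V$ be a finite 1-net of $B(0,1+3/\kappa)$. Thickness at scale $3t/\kappa$, at a point of $\bar A$ nearest to $y$, gives
$$0<t\le t_0,\quad\delta(y)\ge-t\quad\Longrightarrow\quad\delta(y+tv)>t\ \text{ for some }v\in V.\tag{3}$$

For $u\in\mathcal H$ and $p>1$, the Cameron–Martin density of $h+u$ with respect to $h$ has $L^p$ norm $e^{(p-1)\|u\|_{\mathcal H}^2/2}$. Combining Hölder's inequality with $z^{1-1/p}\le e^{b/p}(z+e^{-b})$, we get, for every Borel set $E$ of paths and $b>0$,
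$$\mathbb P(h+u\in E)\le e^{p\|u\|_{\mathcal H}^2/2+b/p}\big(\mathbb P(h\in E)+e^{-b}\big).\tag{4}$$

### A.2 Preliminary Results

We first show that $h$ rarely grazes $A$.

**Lemma A.1.** *There are $C,\vartheta>0$, depending only on $K$ and $\kappa$, such that $\mathbb P(0\le D\le t)\le Ct^\vartheta$ for $t>0$. In particular, almost surely, $h$ meets $A$ if it meets $\bar A$.*

*Proof.* Let $P(t)=\mathbb P(0\le D\le t)$ and $k=1+\max_V|v|$. If $0\le D\le t\le t_0$, then (3) gives $v\in V$ with $t<D(h+tv)\le kt$. Constant functions belong to $\mathcal H$, so (4) with $p=b=1/t$ yields
$$P(t)\le C\big(P(kt)-P(t)+e^{-1/t}\big).$$
Hence $P(t)\le\pi_0P(kt)+t$, where $\pi_0=C/(C+1)<1$. Choose $\vartheta\in(0,1]$ with $\pi_0k^\vartheta<1$. The claim holds for $t\ge t_0$ with a large constant, and it follows on the intervals $[t_0k^{-j},t_0k^{1-j}]$ by induction on $j$. ∎

Next, a path that does not enter $A$ deeply comes close to it in few places.

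**Lemma A.2.** *Fix $\theta>0$, and let $\lambda\ge2$ and $t\ge e^{-\theta\lambda}$. Outside an event of probability $Ce^{-2\lambda}$, if $D\le t$ then $\{x:\delta(h(x))\ge-t\}$ can be covered by $C\lambda$ cubes of side $C(\sqrt\lambda\,t)^{1/\nu}$. Here $C$ depends only on $K$, $\kappa$ and $\theta$.*

*Proof.* For a large constant $C_1$, let $\rho$ be the smallest reciprocal of a positive integer with $\rho^\nu\ge C_1\sqrt\lambda\,t$. If there is none, or if $t>t_0$, then $\mathcal X$ itself is a suitable cover. Otherwise, divide $\mathcal X$ into closed cubes of side $\rho$. There are at most $e^{\theta'\lambda}$ of them, for a constant $\theta'$. Color them with $2^d$ colors according to the parities of their positions. Concentric doubles of cubes of one color then have disjoint interiors.

Fix a color. Call a cube of this color *near* if it contains a point with $\delta(h(x))\ge-t$, and let $N$ count the near cubes. Put $j=\lceil2\lambda\rceil$. For a set $\mathcal S$ of $j$ cubes of this color, let $E_{\mathcal S}$ be the set of paths for which the cubes of this color with $\max_Q\delta\circ h>t$ are exactly those in $\mathcal S$. The sets $E_{\mathcal S}$ are disjoint.

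Suppose that $D\le t$ and all cubes in $\mathcal S$ are near. By (3), $h+u\in E_{\mathcal S}$ for one of the $|V|^j$ functions
$$u=t\sum_{Q\in\mathcal S}v_Q\zeta_Q,\qquad v_Q\in V,$$
where $\zeta_Q$ is the bump of Lemma E.1(b). That lemma gives $\|u\|_{\mathcal H}^2\le j/\lambda$ if $C_1$ is large. Apply (4) with $p=\lambda$ and $b=\theta'j\lambda$, and sum over $\mathcal S$:
$$\mathbb E\Big[\tbinom Nj\mathbb I\{D\le t\}\Big]\le C_2^j\sum_{\mathcal S}\big(\mathbb P(h\in E_{\mathcal S})+e^{-\theta'j\lambda}\big)\le2C_2^j,$$
for a constant $C_2\ge1$. Since $\binom Nj\ge(N/j)^j$ for $N\ge j$, we obtain $\mathbb P(D\le t,\ N\ge eC_2j)\le2e^{-j}$. A union bound over colors finishes the proof. ∎

### A.3 Proof of Proposition 1

*Step 1: a good event.* Let $t_*=e^{-\lambda/\vartheta}$. By Lemma A.1, $\mathbb P(0\le D\le2t_*)\le Ce^{-\lambda}$. A Hölder norm of $h$ has finite mean. Hence there is a deterministic grid $\mathcal G\subset\mathcal X$ of size at most $e^{C\lambda}$ such that, except with probability $Ce^{-\lambda}$, every value of $h$ is within $t_*$ of $h(\mathcal G)$.

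Let $\sigma$ range over the $O(\lambda)$ powers of two between $t_*$ and $2\max\{1,\sup s_0\}$. For each $\sigma$, divide $\mathcal X$ into congruent cubes of side $\rho_\sigma\asymp(\sigma/\lambda)^{1/\nu}$. For such a cube $Q$, regress $h$ under $\mathbb P_n$ on its values at the $q$ nodes of Lemma E.1(c):
$$h(x)=\mu_n(x)+T_xZ_Q+W_Q(x),\qquad x\in Q.$$
Here $Z_Q$ is standard normal of dimension at most $mq$, $T_xT_x^\top\preceq K_n(x)$, and $W_Q(x)$ is centered normal with covariance at most $C\rho_\sigma^{2\nu}I$.

Take $\beta=C\sqrt\lambda$ with $C$ large, and then take the constant in $\rho_\sigma$ small. By a union bound, except with probability $Ce^{-\lambda}$,
$$|h(x)-\mu_n(x)|\le\beta s_n(x),\qquad|Z_Q|\le\beta,\qquad|W_Q(x)|\le\frac{\sigma}{4\sqrt\lambda}\tag{5}$$
for all $\sigma$, $Q$ and $x\in\mathcal G\cap Q$.

Let $G$ be the event that $D\notin[0,2t_*]$, the grid approximation holds, (5) holds, and the conclusion of Lemma A.2 holds at $t=2\beta\sigma$ for every $\sigma$. Then $\mathbb P(G^c)\le Ce^{-\lambda}$.

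*Step 2: a short list determined by the data.* Call a cube at scale $\sigma$ a *candidate* if it contains $x\in\mathcal G$ with $s_n(x)\le\sigma$ and $\delta(\mu_n(x))\ge-\beta\sigma$. On $G$, such a point has $\delta(h(x))\ge-2\beta\sigma$. Thus, on $G\cap\{D\le2\sigma\}$, every candidate meets one of $C\lambda$ cubes of side $C(\lambda\sigma)^{1/\nu}$. There are then at most $N_0=C\lambda^{1+2d/\nu}$ candidates.

Let $\mathcal L$ list the candidates at those scales that have at most $N_0$ of them. This list is known at time $n$, and $|\mathcal L|\le C\lambda^{2+2d/\nu}$.

On $G\cap\{D\ge0\}$, choose $\hat x\in\mathcal G$ with $\delta(h(\hat x))\ge D/2>t_*$, and choose $\sigma$ with
$$\sigma/2<\max\{\delta(h(\hat x)),s_n(\hat x)\}\le\sigma.$$
Then $D\le2\sigma$, and a cube $Q$ at this scale containing $\hat x$ belongs to $\mathcal L$.

*Step 3: a one-point probability.* Write $\mu=\mu_n(\hat x)$ and $S=S_n(\hat x)$. Since $T_{\hat x}T_{\hat x}^\top\preceq S^2$, we have $T_{\hat x}Z_Q=Su$ for some $u$ with $|u|\le|Z_Q|$. By (5), $\mu+Su$ is within $\sigma/(4\sqrt\lambda)$ of $h(\hat x)$. We claim that
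$$\{z:\mu+Sz\in A,\ |z-u|\le C/\sqrt\lambda\}$$
has volume at least $c\lambda^{-m/2}$.

If $\delta(h(\hat x))>\sigma/2$, this set contains $B(u,1/(4\sqrt\lambda))$. Otherwise $s_n(\hat x)>\sigma/2$, and Lemma E.1(a) gives $c\sigma I\preceq S\preceq\sigma I$. By thickness at $h(\hat x)$, $A$ contains a ball of radius $c\sigma/\sqrt\lambda$ within distance $2\sigma/\sqrt\lambda$ of $\mu+Su$. The preimage of this ball proves the claim.

On the displayed set, $|z|^2\le|Z_Q|^2+C$, because $|u|\le\beta$. Therefore $p_n:=\sup_x\mathbb P_n(h(x)\in A)$ satisfies $p_n\ge c\lambda^{-m/2}e^{-|Z_Q|^2/2}$.

*Step 4: summation.* We have shown that
$$G\cap\{D\ge0\}\subset\bigcup_{Q\in\mathcal L}\big\{|Z_Q|\le\beta,\ e^{-|Z_Q|^2/2}\le C\lambda^{m/2}p_n\big\}.$$
Integrating the normal density, each event on the right has $\mathbb P_n$-probability at most $C\beta^{mq}\lambda^{m/2}p_n$. Summing over $\mathcal L$ proves the proposition, with $\mathcal E=\mathbb P_n(G^c)$. ∎

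## Appendix B. Convergence Rates for Arbitrary Smoothness

### B.1 Preliminary Results

Let $Y=\sup\big(\{0\}\cup\{|f(x)|:f(x)>-\infty\}\big)$. By (1) and Fernique's theorem, $\mathbb E[Y^2]<\infty$. We complete the probability space, so that suprema of Borel functions over $\mathcal X$ are measurable.

We will use the following fact:

> (∗) If $A$ is $\kappa$-thick at every point of a set $E$, then $A$ contains an open $\kappa/2$-thick set $A'$ with $E\subset\overline{A'}$.

To see this, let $A'$ be the union of all balls $B(y',\kappa t)\subset A\cap B(y,t)$ with $y\in E$ and $t\le1$. Take a point $z$ of one such ball and a scale $t'\le1$. If $t'\le2t$, that ball meets $B(z,t')$ in a set containing a ball of radius $\kappa t'/2$. If $t'>2t$, then $B(y,t'/2)\subset B(z,t')$ and we use thickness at $y$.

**Lemma B.1.** *Let $R\le\infty$ and $-\infty\le\ell_-<\ell_+\le\infty$. Suppose that $A_\ell$ is $\kappa$-thick at every point of $A_\ell\cap B(0,R)$ for all $\ell\in(\ell_-,\ell_+)$. Put $M'=\min\{\ell_+,\sup\{f(x):|h(x)|<R\}\}$. Under (2), for $n\ge n_0$ and $\lambda\ge2$, on $F\cap\{f_n^*>\ell_-\}$,*
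$$\mathbb E_n[(M'-f_n^*)^+]\le C\lambda^{\Gamma+1}\eta_n+\mathcal E_n,\qquad\mathcal E_n\ge0,\quad\mathbb E[\mathcal E_n]\le Ce^{-\lambda}.$$

*Proof.* Let $\epsilon=e^{-\lambda}$ and $\Lambda=\epsilon\mathbb Z\cap(\ell_-,\ell_+)\cap[-1/\epsilon,1/\epsilon]$. For $\ell\in\Lambda$, apply Proposition 1 with parameter $4\lambda$ to the set $A'_\ell\subset A_\ell$ given by (∗). By Markov's inequality and (2), when $\ell>f_n^*$,
$$\mathbb P_n(M'>\ell)\le\frac{C\lambda^\Gamma\eta_n}{\ell-f_n^*}+\mathcal E_{n,\ell},\qquad\mathbb E[\mathcal E_{n,\ell}]\le C\epsilon^4.$$

For the $O(\lambda)$ integers $i\ge0$ with $2^i\le\epsilon^{-2}$, let $\ell_i$ be the least multiple of $\epsilon$ that is at least $f_n^*+2^i\epsilon$. Suppose that $Y\le1/\epsilon$ and $M'-f_n^*\ge2\epsilon$. Then $2^{i+1}\epsilon\le M'-f_n^*<2^{i+2}\epsilon$ for one of these $i$, and for it $\ell_i<M'$ and $\ell_i\in\Lambda$. Thus, in all cases,
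$$(M'-f_n^*)^+\le2\epsilon+2\epsilon Y^2+4\sum_{i:\,\ell_i\in\Lambda}2^i\epsilon\,\mathbb I\{M'>\ell_i\}.$$
Take conditional expectations and set $\mathcal E_n=2\epsilon+2\epsilon\mathbb E_n[Y^2]+8\epsilon^{-1}\sum_{\ell\in\Lambda}\mathcal E_{n,\ell}$. Since $|\Lambda|\le3\epsilon^{-2}$, the result follows. ∎

**Lemma B.2.** *Under (2), for each fixed $x$, we have $\lim_nf_n^*\ge f(x)$ almost surely on $F$.*

*Proof.* Since $\eta_n=\mathbb E_n[f_{n+1}^*-f_n^*]$, we have $\sum_n\mathbb E[\eta_n\mathbb I_F]\le2\mathbb E[Y]$. Hence $\mathbb E[(f(x)-f_n^*)^+\mathbb I_F]\le\alpha^{-1}\mathbb E[\eta_n\mathbb I_F]\to0$. ∎

### B.2 Proof of Theorem 1

Let $\bar r_n=\mathbb E[r_n\mathbb I_F]$, so that $\bar r_n-\bar r_{n+1}=\mathbb E[\eta_n\mathbb I_F]$. Lemma B.1, with $R=\infty$ and $\ell_\pm=\pm\infty$, gives
$$\bar r_n\le L(\bar r_n-\bar r_{n+1})+Ce^{-\lambda},\qquad L=C\lambda^{\Gamma+1}.$$
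Iterating, $\bar r_n\le2\mathbb E[Y]e^{-(n-n_0)/L}+Ce^{-\lambda}$. Take $\lambda=\max\{2,(n-n_0)^\gamma\}$. ∎

### B.3 Proof of Theorem 2

Up to a countable union, it suffices to consider
$$G=F\cap\{\max|h|\le R,\ \ell_-<M<\ell_0\},$$
where $R$ and $\ell_-<\ell_0<\ell_+$ are rational and Lemma B.1 applies with radius $R+3$. By (∗) and Lemma A.1, almost surely on $G$, each rational $\ell\in(\ell_-,M)$ is exceeded by $f$ at a rational point. Lemma B.2 therefore gives $f_n^*\to M$ on $G$.

Levels above $\ell_+$ are uncontrolled, so we discount them. For large $N$ and a small constant $c_0$, put
$$\lambda=c_0N^\gamma,\qquad\omega=\frac{3\lambda}{\ell_+-\ell_0},\qquad\phi(t)=-e^{-\omega(t-\ell_0)}.$$
Restrict all expectations below to $F\cap\{f_N^*>\ell_-\}$, an event known at time $N$. For $n\ge N$, define
$$M_R=\sup\{f(x):|h(x)|<R+3\},\quad X_n=(\phi(M_R)-\phi(f_n^*))^+,\quad w_n=|\phi(f_n^*)|.$$
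The sequence $X_n$ is nonincreasing, and $X_n\le w_n\le e^{C_1\lambda}$. Concavity of $\phi$ gives
$$X_n\le\omega w_n(M'-f_n^*)^++e^{-3\lambda}.\tag{6}$$

Let $\lambda'=(C_1+4)\lambda$. Call $n\in[N,2N)$ *calm* if $s_n(x_{n+1})\le(5\lambda')^{-1/2}$ and $|\mu_n(x_{n+1})|\le R+1$. At a calm time, outcomes with $|h(x_{n+1})|\ge R+3$ contribute at most $Ce^{-\lambda'}$ to $\eta_n$, by (12). For the other outcomes, $f(x_{n+1})\le M_R$ and $\Delta_n=f_{n+1}^*-f_n^*$ is bounded by a constant. For these,
$$X_n-X_{n+1}=w_n(1-e^{-\omega\Delta_n})\ge cw_n\Delta_n.$$
Hence $w_n\eta_n\le C\mathbb E_n[X_n-X_{n+1}]+Ce^{-4\lambda}$. Combining this with (6) and Lemma B.1 at parameter $\lambda'$, we get, at calm times,
$$\mathbb E_n[X_n]\le L\,\mathbb E_n[X_n-X_{n+1}]+\mathcal E_n',$$
where $L=C\lambda^{\Gamma+2}$, $\mathcal E_n'\ge0$ and $\mathbb E[\mathcal E_n']\le Ce^{-3\lambda}$.

Let $\tau_j$ be the $j$th calm time, or $\infty$ if there is none. It is a stopping time. With $u_j=\mathbb E[X_{\tau_j}\mathbb I\{\tau_j<\infty\}]$,
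$$u_{j+1}\le(1-1/L)u_j+CNe^{-3\lambda}/L.$$
For $J=\lfloor N/2\rfloor$ and small enough $c_0$, it follows that
$$u_J\le e^{C_1\lambda-(J-1)/L}+CNe^{-3\lambda}\le CNe^{-3\lambda}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely on $G$, for all large $N$, $\tau_J<\infty$ implies $X_{2N}\le e^{-\lambda}$.

By Lemma E.2, only $O(\lambda^{d/(2\nu)})=o(N)$ times violate the variance condition for calmness. By (13), on $G$ all the others are calm when $N$ is large, so $\tau_J<\infty$. Finally, on $G$ we have $M_R=M<\ell_0$, and $\phi'\ge1$ below $\ell_0$. Thus $r_{2N}\le X_{2N}\le e^{-\lambda}$. Since $r_n$ is nonincreasing, the theorem follows. ∎

## Appendix C. Convergence Rates for Smooth Priors

### C.1 Preliminary Results

**Lemma C.1.** *Let $g$ be locally Lipschitz. Almost surely on the event that $M$ is not a critical value, the set $\mathcal X^*$ of maximizers of $f$ is finite, and $M-f(x)\ge c\operatorname{dist}(x,\mathcal X^*)^2$ for some random $c>0$.*

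*Proof.* First suppose that $g$ is globally Lipschitz and that $g(y+tv)\ge g(y)+ct$ for all $y$ and $t\ge0$. Fix a closed box $Q\subset\mathcal X$ and a continuous path $h$. Define $u_\ell(y)$ by $g(y-u_\ell(y)v)=\ell$. This function is Lipschitz in $(\ell,y)$, has the sign of $g(y)-\ell$, and satisfies
$$u_\ell(y+tv)=u_\ell(y)+t,\qquad|g(y)-\ell|\ge c|u_\ell(y)|.$$

The function $\Psi_\ell(b)=\max_{x\in Q}\{u_\ell(h(x))+b^\top x\}$ is convex in $b\in\mathbb R^d$. By Alexandrov's theorem, it has a second-order expansion at almost every $b$. At such a point, with gradient $x^\circ$, all $x\in Q$ and all small $w$ satisfy
$$u_\ell(h(x))+(b+w)^\top x\le\Psi_\ell(b)+w^\top x^\circ+C|w|^2.$$
Taking $w$ to be a small multiple of $x-x^\circ$ gives
$$u_\ell(h(x))+b^\top x\le\Psi_\ell(b)-c|x-x^\circ|^2,\qquad x\in Q.\tag{7}$$
The pairs $(\ell,b)$ admitting no bound of the form (7) form a Borel set, which is null by Fubini's theorem. Its image under the Lipschitz map $(\ell,b)\mapsto(-\Psi_\ell(b),b)$ is also null.

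If $\ell$ is the maximum over $Q$ of $g(h(x)+(b_0+b^\top x)v)$, then $b_0=-\Psi_\ell(b)$. So, for almost every $(b_0,b)$, this function has a unique maximizer on $Q$ and falls off at least quadratically from it. By Fubini's theorem, some fixed affine shift has this property for almost every $h$. Affine functions belong to $\mathcal H$, so the Cameron–Martin theorem removes the shift.

In general, the noncritical points are covered by the interiors of countably many closed right cylinders, on each of which $g$ increases at a rate $c>0$ along the axis $v$. If $\Pi$ is the nearest-point projection onto such a cylinder, then $g(\Pi y)+cv^\top(y-\Pi y)$ is an extension of the kind just treated. Apply the above to all these extensions and all rational boxes. Each maximizer of $f$ has a rational box neighborhood in $\mathcal X$ that $h$ maps into one cylinder. It is therefore isolated, with local quadratic growth. Compactness completes the proof. ∎

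**Lemma C.2.** *Let $\nu>2$ and fix $y^\circ$. Almost surely there is $C$ such that every $x\in\mathcal X$ sufficiently close to $h^{-1}(y^\circ)$ has $\operatorname{dist}(x,h^{-1}(y^\circ))\le C|h(x)-y^\circ|$.*

*Proof.* Consider a $k$-dimensional face of $\mathcal X$, with $0\le k\le d$, and let $J(x)$ be the derivative of $h$ along it. For unit $v$, the normal vector $(h(x),v^\top J(x))\in\mathbb R^{m+k}$ has a uniformly bounded density. Indeed, the variance of a linear functional is its squared dual norm on $\mathcal H$, which is bounded below here by testing on affine functions.

Cover the pairs $(x,v)$ by an $\epsilon$-net of size $O(\epsilon^{-(k+m-1)})$. On $\{\|h\|_{C^2}\le j\}$, a solution of $h(x)=y^\circ$, $v^\top J(x)=0$ gives an $O(\epsilon)$-approximate solution at a net point. This has probability $O(\epsilon)$. Letting $\epsilon\to0$ and then $j\to\infty$, we see that almost surely $J(x)$ is onto whenever $h(x)=y^\circ$.

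Near such a point, apply the implicit function theorem along the face whose relative interior contains it. Small moves in these directions stay in $\mathcal X$, so the bound holds locally. Compactness makes it uniform. ∎

### C.2 Proof of Theorem 3(a)

The level $M$ is regular, so we may work on an event $G$ as in Section B.3. Apply Lemma B.1 at time $n$ with parameter $3n^{2\nu/d}$. A nonnegative variable exceeds $n^2$ times its conditional or unconditional mean with probability at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely on $G$,
$$r_n\le n^C\eta_n+\exp(-2n^{2\nu/d})\quad\text{for large }n.$$

Fix a realization for which this bound, Theorem 2, Lemma C.1 and (13) hold. Let $\lambda=c_0N^{2\nu/d}$ with $c_0\in(0,1]$. Constants may now depend on the realization, but not on $c_0$ or $N$. Suppose that $r_{2N}>e^{-\lambda}$ for arbitrarily large $N$. For such $N$ and all $n\in[N,2N]$,
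$$r_n\le N^C\eta_n,\qquad\eta_n\ge e^{-2\lambda}.\tag{8}$$

Form $\lfloor N/2\rfloor$ pairs $(x_{n+1},x_{n+2})$, with $n=N,N+2,\dots$. The *size* of a pair is $\sigma=\max\{s_n(x_{n+1}),s_n(x_{n+2})\}$.

Consider a pair with $\sigma\le\lambda^{-1/2}$, and let $(k,x)$ be any of $(n,x_{n+1})$, $(n,x_{n+2})$ and $(n+1,x_{n+2})$. By (13), $|h(x)-\mu_k(x)|\le\sqrt\lambda\,\sigma$. Use the local Lipschitz bound for $|Z|\le4\sqrt\lambda$ and (12) for the rest. With $\epsilon=C\sqrt\lambda\,\sigma$, this gives
$$(f(x)-\epsilon-f_k^*)^+-e^{-3\lambda}\le\text{EI-CF}_k(x)\le(f(x)+\epsilon-f_k^*)^++e^{-3\lambda}.\tag{9}$$

By (8) and (9), both points of the pair have value at least $f_{n+1}^*-\epsilon$. Moreover, $\text{EI-CF}_n(x_{n+2})\le\text{EI-CF}_n(x_{n+1})$, so
$$f(x_{n+2})\le f_{n+1}^*+2(\epsilon+e^{-3\lambda}).$$
Using (9) again, $\eta_{n+1}\le3(\epsilon+e^{-3\lambda})$. In view of (8), this implies $\eta_{n+1}\le4\epsilon$, $\sigma\ge e^{-3\lambda}$ and $r_{n+1}\le N^C\sigma$. Together with Lemma C.1 and Theorem 2, both points of the pair therefore satisfy
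$$c\operatorname{dist}(x,\mathcal X^*)^2\le\sqrt\lambda\,\sigma+\min\{N^C\sigma,e^{-cN^\gamma}\}.\tag{10}$$

From each pair, select a point attaining its size. Conditioning on fewer observations increases variance, so Lemma E.2 applies to any subsequence of the selected points. Since $\nu>2$, we can fix $\xi>0$ with $(1-\xi)\nu/2\ge(1+\xi)^2$. By (10), there is $b$ such that a pair of size $\sigma\le N^{-b}$ has both points within $\frac12\sigma^{(1-\xi)/2}$ of $\mathcal X^*$. We count the pairs in three ranges.

1. At most $C\lambda^{d/(2\nu)}$ pairs have $\sigma>\lambda^{-1/2}$.

2. Suppose that $N^{-b}<\sigma\le\lambda^{-1/2}$. By (10), selected points with $\sqrt\lambda\,\sigma\in(2^{-i-1},2^{-i}]$ lie within $C2^{-i/2}$ of $\mathcal X^*$. There are at most
$$C\big(2^{-id(1/2-1/\nu)}\lambda^{d/(2\nu)}+\log N\big)$$
of them. Summing over $i$ gives $C\lambda^{d/(2\nu)}+O(\log^2N)$.

3. Suppose that $e^{-3\lambda}\le\sigma\le N^{-b}$. Cover this range by $O(\log N)$ intervals $[t^{1+\xi},t]$. For each interval, the selected points lie in $|\mathcal X^*|$ cubes of side $\rho=t^{(1-\xi)/2}$, and $\rho^\nu\le(t^{1+\xi})^{1+\xi}$. So each interval accounts for $O(1)$ pairs.

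Thus $\lfloor N/2\rfloor\le Cc_0^{d/(2\nu)}N+O(\log^2N)$. For small $c_0$, this fails for all large $N$, a contradiction. ∎

### C.3 Proof of Theorem 3(b)

There are countably many critical points. By part (a), it suffices to work on $\{M=\ell\}$ for a fixed critical value $\ell$. Lemma B.2 and continuity give $r_n\to0$. Put $p=2$ in the Morse case.

At a point of $g^{-1}(\ell)$ that is not a local maximum, either the gradient is nonzero or the Hessian has a positive eigenvalue. So $A_\ell$ is $1/k$-thick there for some integer $k$. By (∗) and Lemma A.1, $h$ almost surely avoids all such points on $\{M=\ell\}$. Consequently, $h(\mathcal X)$ is at positive distance from $A_\ell$. It meets $g^{-1}(\ell)$ only in finitely many local maxima $y^\circ$, near which $\ell-g(y)\asymp|y-y^\circ|^p$.

By Lemma C.2, if $t=\ell-f(x)$ is small, a maximizer $x'$ lies within $Ct^{1/p}$ of $x$. Since $h$ is Lipschitz, $f\ge\ell-t/2$ on $\mathcal X\cap B(x',ct^{1/p})$. Hence, for some integers $i,j$, the following event $G_{ij}$ occurs: whenever $t=\ell-f(x)\in(0,1/j]$, we have $f\ge\ell-t/2$ on at least a fraction $1/j$ of $\mathcal X\cap B(x,it^{1/p})$.

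Let $t_n=\ell-f_n^*$. Averaging $\text{EI-CF}_n$ over this ball around the best evaluated point gives
$$\eta_n\ge\frac{t_n}{2j}\mathbb P_n(G_{ij})\qquad\text{when }0<t_n\le1/j.$$
Almost surely on $G_{ij}$, the martingale $\mathbb P_n(G_{ij})$ has a positive limit. Thus $\eta_n\ge c_1t_n$ eventually, for some random rational $c_1\in(0,1)$.

Let $\lambda=c_0N^{\min\{1,2\nu/d\}}$, and suppose that $t_{2N}>e^{-\lambda}$ with $N$ large. If $c_0$ is small, Lemma E.2 shows that at least $N/2$ times $n\in[N,2N)$ have
$$5\sqrt\lambda\,s_n(x_{n+1})<\operatorname{dist}(h(\mathcal X),A_\ell).$$
At these times, (12) and (13) show that outcomes in $A_\ell$ contribute at most $e^{-3\lambda}$ to $\eta_n$. With $\Delta_n=f^*_{n+1}-f^*_n$, we get $\mathbb E_n[\min\{\Delta_n,t_n\}]\ge c_1t_n/2$, and hence
$$\mathbb P_n(\Delta_n\ge c_1t_n/4)\ge c_1/4.$$

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the number of $n\in[N,2N)$ with $\Delta_n\ge c_1t_n/4$ differs from the sum of these conditional probabilities by $o(N)$. This holds almost surely for all rational $c_1$ at once. Therefore $t_{2N}\le(1-c_1/4)^{c_1N/9}t_N$, which contradicts $t_{2N}>e^{-\lambda}$ if $c_0$ is small. ∎

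## Appendix D. General Outer Functions

### D.1 Proof of Proposition 2

Choose $a<\min\{\nu,1\}$ with $am>d$. The density of $h(x)$ is bounded uniformly in $x$. A union bound over a grid of mesh $\epsilon^{1/a}$ gives, for all $y$ and $\epsilon\le1$,
$$\mathbb P\big(\|h\|_{C^a}\le J,\ \operatorname{dist}(y,h(\mathcal X))\le\epsilon\big)\le C_J\epsilon^{m-d/a}.\tag{11}$$
Fix $J$ with $\mathbb P(\|h\|_{C^a}\le J)\ge3/4$, and let $R=4\mathbb E[\max|h|]$. Define
$$Y_j=2^{-j}\mathbb Z^m\cap B(0,R+\sqrt m),\quad\epsilon_j=\epsilon_02^{-bj},\quad g(y)=\sup_{j\ge0}(\epsilon_j-\operatorname{dist}(y,Y_j))^+.$$
This function is bounded and 1-Lipschitz. For large $b$ and small $\epsilon_0$, summing (11) over all $j$ and $y\in Y_j$ shows that $\mathbb P(M=0)\ge1/2$.

After $n$ evaluations, Lemma E.1(b) provides a point $x$, determined by the design, with $s_n(x)\ge cn^{-\nu/d}$. Since $|\mu_n(x)|\le\mathbb E_n[\max|h|]$, the event $\{f_n^*=0,\ |\mu_n(x)|\le R\}$ has probability at least $1/4$. Choose $j$ with $2^{-j}\asymp n^{-\nu/d}$. On this event, some $y\in Y_j$ is within $Cs_n(x)$ of $\mu_n(x)$. By Lemma E.1(a), the posterior density of $h(x)$ is at least $c$ on $B(y,\epsilon_j/2)$. Hence
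$$\mathbb E_n[r_n]\ge\text{EI-CF}_n(x)\ge c\epsilon_j^{m+1}\ge cn^{-C}.\qquad∎$$

### D.2 Proof of Proposition 3

The almost sure statement follows from Lemma B.2, whose proof does not use the form of the kernel, applied on a countable dense set.

Now fix $h\in\mathcal H$. By (14), $|v^\top(h(x)-\mu_n(x))|\le\|h\|_{\mathcal H}|S_n(x)v|$ for all $v$. So $h(x)=\mu_n(x)+S_n(x)u$ for some $u$ with $|u|\le\|h\|_{\mathcal H}$, and
$$\text{EI-CF}_n(x)=\mathbb E\big[\big(g(h(x)+S_n(x)(Z-u))-f_n^*\big)^+\big].$$
Compactness gives $\min_{i\le n}|x_{n+1}-x_i|\to0$, and thus $s_n(x_{n+1})\to0$. By continuity of $g$ and (1), $\eta_n\le f_{n+1}^*-f_n^*+o(1)\to0$.

Suppose that $r_n\ge2\epsilon>0$ for all $n$. Let $x^*$ be a maximizer, and choose $t>0$ such that $g(h(x^*)+S_n(x^*)z)\ge M-\epsilon$ for all $n$ and $|z|\le t$. Then
$$\text{EI-CF}_n(x^*)\ge\epsilon\min_{|u|\le\|h\|_{\mathcal H}}\mathbb P(|Z-u|\le t)>0$$
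for all $n$, contradicting (2). ∎

This contains the theorem of Astudillo and Frazier (2019). Their integrability assumption gives $\mathbb E[\max_{|y|\le R|Z|}|g(y)|]<\infty$ for every $R$. Hence $\max_{|y|\le Rz}|g(y)|\le C_R/\mathbb P(|Z|\ge z)$, which implies (1).

## Appendix E. Auxiliary Results

Let $Z$ be standard normal in $\mathbb R^m$. By (1) and the Cauchy–Schwarz inequality, whenever $|\mu|,\|S\|\le R$,
$$\mathbb E\big[(1+g(\mu+SZ)^+)\,\mathbb I\{|Z|>z\}\big]\le C_Re^{-z^2/5}.\tag{12}$$

The posterior update has the form $\mu_{n+1}(x)-\mu_n(x)=T_xZ_{n+1}$, where $Z_{n+1}$ is the standardized new observation and $T_xT_x^\top\preceq K_n(x)$. By the Borel–Cantelli lemma, almost surely for all large $n$ and all $x$,
$$|\mu_{n+1}(x)-\mu_n(x)|\le C\sqrt{\log n}\,s_n(x).\tag{13}$$
We use this together with $\mu_{n+1}(x_{n+1})=h(x_{n+1})$.

For any kernel, the posterior covariance has the variational description
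$$v^\top K_n(x)v=\sup\{(v^\top u(x))^2:\|u\|_{\mathcal H}\le1,\ u(x_1)=\dots=u(x_n)=0\}.\tag{14}$$

For Matérn-type kernels, Sobolev embedding and Kolmogorov's continuity criterion give $\mathbb E\|h\|_{C^a}<\infty$ for $a<\min\{\nu,1\}$. They also give $C^2$ paths when $\nu>2$.

**Lemma E.1.** *For a Matérn-type kernel, the following hold for every design and every $\rho\le1$.*

*(a) $S_n(x)\succeq c\,s_n(x)I$.*

*(b) Each cube $Q$ of side $\rho$ has a smooth bump $\zeta_Q$, equal to one on $Q$ and supported inside its concentric double. If the doubles have disjoint interiors, then $\|\sum_Qv_Q\zeta_Q\|_{\mathcal H}^2\le C\rho^{-2\nu}\sum_Q|v_Q|^2$. Moreover, $\sup_xs_n(x)\ge cn^{-\nu/d}$ for $n\ge1$.*

*(c) Each cube $Q\subset\mathcal X$ of side $\rho$ contains $q$ nodes such that, given $h$ at these nodes and at any other points, the covariance of $h(x)$ is at most $C\rho^{2\nu}I$ for $x\in Q$.*

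*Proof.* (a) For the product Sobolev norm, the right side of (14) is $|v|^2$ times a quantity independent of $v$. An equivalent norm changes it by bounded factors.

(b) Rescale a fixed bump. For each integer $k\ge0$, the squared $H^k$ norm of the sum is at most $C\rho^{d-2k}\sum|v_Q|^2$. Interpolate to order $\nu+d/2$. For the last claim, some doubled cube of side $\asymp n^{-1/d}$ has no design point in its interior. Insert its bump into (14).

(c) Extend $u$, with $\|u\|_{\mathcal H}\le1$, to $\mathbb R^d$, and split its Fourier transform at radius $1/\rho$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $C\rho^\nu$, and the derivatives of order $k=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $C\rho^{\nu-k}$. So, on $Q$, $u$ is within $C\rho^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. Take the nodes to be a rescaled copy of a fixed unisolvent set for this degree. If $u$ vanishes at them, then $|u|\le C\rho^\nu$ on $Q$. Now apply (14). ∎

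**Lemma E.2.** *Let $z_1,\dots,z_T$ lie in a cube $Q\subset\mathcal X$ of side $\rho$, and let $\sigma\in(0,1]$. Suppose that, for each $i$, the covariance of $h(z_i)$ given $h(z_1),\dots,h(z_{i-1})$ has norm at least $\sigma^2$. Then*
$$T\le C\big(\rho^d\sigma^{-d/\nu}+\log(2/\sigma)\big).$$
*If also $\rho^\nu\le\sigma^{1+\xi}$ with $\xi>0$, then $T\le C_\xi$.*

*Proof.* Choose unit vectors $v_i$ attaining these norms. The covariance matrix $\Sigma$ of $(v_i^\top h(z_i))_{i\le T}$ has determinant at least $\sigma^{2T}$. Its trace is at most $CT$, so its $i$th largest eigenvalue is at most $CT/i$.

Divide $Q$ into $k^d$ subcubes and condition on all their nodes. By Lemma E.1(c), $\Sigma$ is the sum of two positive semidefinite matrices, one of rank at most $mqk^d$ and one of trace at most $CT(\rho/k)^{2\nu}$. Let $i_0=2mq$. For $i>i_0$, take the largest $k$ with $mqk^d\le i/2$. This bounds the $i$th eigenvalue by $C(T/i)\rho^{2\nu}i^{-2\nu/d}$.

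Multiplying these bounds and using $T!\ge(T/e)^T$, we obtain, for $T\ge2i_0$,
$$\sigma^{2T}\le C^T(\rho^{2\nu}T^{-2\nu/d})^{T-i_0},\qquad\text{and hence}\qquad\sigma^{1+2i_0/T}\le C\rho^\nu T^{-\nu/d}.$$
If $T\ge\log(1/\sigma)$, the left side of the last inequality is at least $c\sigma$, which gives the first claim. If $T\ge2i_0/\xi$, it is at least $\sigma^{1+\xi}$, which gives the second. ∎
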